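\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\cir}{circ}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Oc}{\mathbb{O}}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\jj}{\mathtt{j}}
\newcommand{\kk}{\mathtt{k}}
\newcommand{\el}{\mathtt{l}}
\newcommand{\qm}[1]{\breve{\mathbf{#1}}}
\newcommand{\om}[1]{\tilde{\mathbf{#1}}}

\begin{document}
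\title{Octonion Diagonalization of Quaternion Circulant Matrices\\ with the Fewest Pointwise Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quaternion Fourier transform reduces a quaternion circulant matrix to 1-by-1 and 2-by-2 blocks. Pan and Ng, who proved this, also showed by an example that the known diagonalization over the octonions does not solve linear systems. We study how far octonions can improve on the block form. We construct fixed $n\times n$ octonion matrices $\om{U}$ and $\om{V}$ such that the product of any $n\times n$ quaternion circulant matrix with a quaternion vector $\qm{b}$ is the quaternion part of $\om{U}(\om{D}(\om{V}\qm{b}))$, where $\om{D}$ is diagonal and depends only on the circulant matrix. We then prove that these $n$ pointwise products are the fewest possible, for arbitrary fixed real-linear transforms and products in arbitrary finite-dimensional real division algebras. Counting dimensions gives only $n/2$; the missing factor of two comes from the Hopf--Stiefel theorem. Finally, for $n\ge3$, no octonion diagonal of any size that depends linearly on the circulant matrix yields its inverse through entrywise reciprocals and fixed real-linear transforms.
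\end{abstract}

\section{Introduction}

We first fix the notation. The real numbers, complex numbers, quaternions and octonions are denoted by $\R$, $\C$, $\Q$ and $\Oc$. Quaternion quantities carry a breve and octonion quantities carry a tilde, as in $\qm{b}\in\Q^n$ and $\om{U}\in\Oc^{n\times n}$. The quaternion units are $\ii,\jj,\kk$. We write $\breve{q}=\re\breve{q}+\im\breve{q}$, and call $\breve{q}$ pure if $\re\breve{q}=0$. A bar denotes conjugation. Every octonion has a unique form $\breve{a}+\breve{b}\el$, and
\begin{equation}\label{eq:cd}
(\breve{a}+\breve{b}\el)(\breve{c}+\breve{d}\el)
=(\breve{a}\breve{c}-\bar{\breve{d}}\,\breve{b})+(\breve{d}\breve{a}+\breve{b}\,\bar{\breve{c}})\el .
\end{equation}
The quaternion part is $\Pi(\breve{a}+\breve{b}\el)=\breve{a}$, and $\Pi$ acts on vectors entry by entry. All vector spaces are finite-dimensional. Dimensions and linear maps are taken over $\R$ unless we say otherwise.

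A real division algebra is a nonzero vector space with a bilinear product that has no zero divisors. It need not be associative, and its dimension is $1$, $2$, $4$ or $8$ \cite{BM,Kervaire}.

\subsection{Quaternion Circulant Matrices}

The circulant matrix $\qm{C}=\cir(\qm{c})$ with first column $\qm{c}=(\breve{c}_0,\dots,\breve{c}_{n-1})^T$ acts by
$$
[\qm{C}\qm{b}]_s=\sum_{v=0}^{n-1}\breve{c}_{s-v}\breve{b}_v ,
$$
with indices modulo $n$. These matrices form a real algebra $\mathcal{C}_n$ of dimension $4n$. For complex data, the Fourier transform turns this convolution into $n$ pointwise products. For quaternion data, Pan and Ng \cite{PanNg} showed that it leaves opposite frequencies coupled in 2-by-2 blocks. The algebraic form of their block structure is
\begin{equation}\label{eq:structure}
\mathcal{C}_n\cong\Q\otimes_{\R}\R[z]/(z^n-1)\cong\Q^{\,n-2k}\times(\C^{2\times2})^{k},
\qquad k=\left\lfloor\frac{n-1}{2}\right\rfloor .
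\end{equation}
Indeed, $z^n-1$ has $n-2k$ linear and $k$ irreducible quadratic factors over $\R$, and $\Q\otimes_\R\C\cong\C^{2\times2}$.

Zheng and Ni \cite{ZhengNi} proposed to remove the coupling by passing to octonions. They found unitary octonion matrices $\om{O}$ for which $\om{O}\qm{C}\om{O}^*=\qm{D}$ is diagonal. Without associativity, such an identity between matrices need not survive when the factors are applied to a vector. Pan and Ng \cite[Example 1]{PanNg} evaluated $\om{O}^*\qm{D}^{-1}\om{O}\qm{b}$ in five orders for a $4\times4$ system, and none of the five results solves $\qm{C}\qm{x}=\qm{b}$.

\subsection{The Contribution}

We ask whether a different octonion diagonalization can be applied factor by factor, and how short its diagonal can be. The following definition allows all real-linear transforms, including two-sided transforms and transforms that use conjugation.

\begin{defn}\label{def:pd}
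A \emph{pointwise diagonalization of $\mathcal{C}_n$ of length $N$} consists of real division algebras $\mathbb{D}_1,\dots,\mathbb{D}_N$ and fixed linear maps $\phi_j:\Q^n\to\mathbb{D}_j$ and $\psi_j:\mathbb{D}_j\to\Q^n$ with the following property. For every $\qm{C}\in\mathcal{C}_n$ there are $\lambda_j\in\mathbb{D}_j$ such that
$$
\qm{C}\qm{b}=\sum_{j=1}^N\psi_j\big(\lambda_j\,\phi_j(\qm{b})\big)\qquad\text{for all }\qm{b}\in\Q^n .
$$
The $\lambda_j$ may depend on $\qm{C}$ in any way.
\end{defn}

Our main result is that \emph{the minimum length is exactly $n$}. It has two parts.

First, Theorem \ref{thm:construction} gives explicit $n\times n$ octonion matrices with
\begin{equation}\label{eq:main}
\qm{C}\qm{b}=\Pi\Big(\om{U}\big(\om{D}(\om{V}\qm{b})\big)\Big).
\end{equation}
Only the diagonal matrix $\om{D}$ depends on $\qm{C}$. The matrix $\om{U}$ is unitary, and the condition number of $\om{V}$ can be made arbitrarily close to $1$ at the price of larger entries in $\om{D}$. For pure quaternion circulant matrices, both transforms can be unitary.

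Second, no shorter diagonal exists (Theorem \ref{thm:length}). Formula \eqref{eq:main} stores $4n$ real numbers in $8n$ real coordinates, so one might hope to pack several frequencies into shared octonions and approach length $n/2$. We show that not even one product can be saved. The bound is a case of Theorem \ref{thm:double}, which forces the same doubling of dimension whenever the diagonal blocks have order divisible by $8$ and come from linear spaces whose nonzero matrices are invertible.

We also explain the failure observed by Pan and Ng. For $n\ge3$, taking reciprocals of an octonion diagonal that is linear in $\qm{C}$ cannot produce $\qm{C}^{-1}$, whatever its length and whatever fixed linear transforms are used (Theorem \ref{thm:reciprocal}). If the 2-by-2 blocks are inverted first, then \eqref{eq:main} does solve the system.

Section 2 contains the construction and Section 3 the lower bound. Section 4 treats linear systems, including the system of Pan and Ng, and the $t$-product of quaternion tensors. Section 5 concludes the paper.

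\subsection{Remarks}

The coupling of frequencies also appears in the work of Sfikas and Retsinas \cite{SR}. Later work uses the block form \cite{FAP} or studies a modified circulant structure \cite{ZZLM}. The classical convolution algorithm of Winograd \cite{Winograd} uses one product for each linear factor of $z^n-1$ and three for each quadratic factor. It is bilinear with real constants, so it gives a pointwise diagonalization over $\Q$ of length $\lfloor(3n-1)/2\rfloor$. We know of no shorter one in the literature.

The closest lower bound is due to Biaggi, Draisma and Eggleston \cite[Theorem 5.3]{BDE}. In dimension $8$, it says that $N$ products in a real division algebra can carry at most $4N$ independent real products. This is the case $\mathcal{A}=\R^p$ of Theorem \ref{thm:double}. We need the same bound for the noncommutative factors in \eqref{eq:structure}, which do not split into real products.

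Theorem \ref{thm:double} also resembles the bound of Alder and Strassen \cite{AS}: multiplication in an associative algebra of dimension $p$ with $t$ maximal ideals needs at least $2p-t$ scalar products. Our deletion of blocks is adapted from the substitution method of that theory \cite{BCS}, with a stopping rule modelled on Hall's marriage condition. The topological input is the theorem of Hopf \cite{Hopf} and Stiefel \cite{Stiefel}. The construction uses the Hartley transform \cite{Bracewell} and the standard Clifford relations among octonion left multiplications \cite{Baez}.

Our results count pointwise products in exact identities. An octonion product costs more than a quaternion product, and we do not claim that \eqref{eq:main} needs fewer real operations than the block form.

\section{Octonion Diagonalization}

\subsection{Preliminaries}

Let $\C_\el=\R+\R\el$, a copy of the complex field inside $\Oc$. Our transforms have their entries in $\C_\el$. The first lemma shows that a pure quaternion conjugates the transform on its right.

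\begin{lemma}\label{lem:clifford}
Let $\tilde\alpha,\tilde\beta,\tilde\delta\in\C_\el$, let $\breve{q}$ be a pure quaternion, and let $\breve{b}\in\Q$. Then
$$
\Pi\Big(\tilde\beta\big((\tilde\delta+\breve{q})(\tilde\alpha\breve{b})\big)\Big)
=\re(\tilde\beta\tilde\delta\tilde\alpha)\,\breve{b}+\re(\tilde\beta\bar{\tilde\alpha})\,\breve{q}\breve{b}.
$$
\end{lemma}

\begin{proof}
Write $L_{\tilde{a}}$ for left multiplication by $\tilde{a}$ on $\Oc$. By \eqref{eq:cd},
$$
L_\el(\breve{c}+\breve{d}\el)=-\bar{\breve{d}}+\bar{\breve{c}}\,\el,\qquad
L_{\breve{q}}(\breve{c}+\breve{d}\el)=\breve{q}\breve{c}+(\breve{d}\breve{q})\el .
$$
Hence $L_\el^2=-I$. Since $\bar{\breve{q}}=-\breve{q}$, we also have
$$
L_\el L_{\breve{q}}(\breve{c}+\breve{d}\el)=\breve{q}\bar{\breve{d}}-(\bar{\breve{c}}\breve{q})\el
=-L_{\breve{q}}L_\el(\breve{c}+\breve{d}\el).
$$
Thus $L_{\tilde\beta}L_{\tilde\alpha}=L_{\tilde\beta\tilde\alpha}$ and $L_{\breve{q}}L_{\tilde\alpha}=L_{\bar{\tilde\alpha}}L_{\breve{q}}$ for all $\tilde\alpha,\tilde\beta\in\C_\el$. Therefore
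$$
L_{\tilde\beta}(L_{\tilde\delta}+L_{\breve{q}})L_{\tilde\alpha}
=L_{\tilde\beta\tilde\delta\tilde\alpha}+L_{\tilde\beta\bar{\tilde\alpha}}L_{\breve{q}} .
$$
Apply this to $\breve{b}$, and use $\Pi(\tilde\gamma\breve{c})=(\re\tilde\gamma)\breve{c}$ for $\tilde\gamma\in\C_\el$ and $\breve{c}\in\Q$.
\end{proof}

Put $\theta=2\pi/n$ and $\cas x=\cos x+\sin x$. Define real symmetric matrices by
$$
[\mathbf{F}_c]_{uv}=\frac{\cos(uv\theta)}{\sqrt n},\qquad
[\mathbf{F}_s]_{uv}=\frac{\sin(uv\theta)}{\sqrt n},\qquad u,v=0,\dots,n-1 .
$$
The Hartley coefficients of $\qm{c}$ and their real parts are
\begin{equation}\label{eq:hartley}
\breve{h}_u=\sum_{v=0}^{n-1}\breve{c}_v\cas(uv\theta),\qquad r_u=\re\breve{h}_u .
\end{equation}

\begin{lemma}\label{lem:hartley}
We have $\mathbf{F}_c\mathbf{F}_s=\mathbf{F}_s\mathbf{F}_c=0$, $\ \mathbf{F}_c^2+\mathbf{F}_s^2=\mathbf{I}_n$, and $\breve{c}_v=\frac1n\sum_u\breve{h}_u\cas(uv\theta)$.
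\end{lemma}

\begin{proof}
The sum $\sum_u\cos(us\theta)\sin(uv\theta)$ changes sign under $u\mapsto-u$, so it is zero. The $(s,v)$ entry of $\mathbf{F}_c^2+\mathbf{F}_s^2$ is $\frac1n\sum_u\cos(u(s-v)\theta)$, which is $1$ for $s=v$ and $0$ otherwise. Hence $(\mathbf{F}_c+\mathbf{F}_s)^2=\mathbf{I}_n$, which is the inversion formula.
\end{proof}

\subsection{Diagonalization}

By Lemma \ref{lem:clifford}, a pure diagonal entry sees the conjugate of the input transform, while a real one sees the transform itself. Fourier matrices that reproduce the imaginary part of $\qm{C}$ therefore give a Hankel matrix from the real part. We correct this by weighting sines and cosines differently, so that the Hankel terms of opposite frequencies cancel and a circulant term remains. For $\tau>1$, let
\begin{equation}\label{eq:UV}
\om{U}=\frac{(\tau-\el)\mathbf{F}_c+(\tau+\el)\mathbf{F}_s}{\sqrt{\tau^2+1}},\qquad
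\om{V}=\mathbf{F}_c+\tau\el\,\mathbf{F}_s ,
\end{equation}
and let $\om{D}=\Diag(\tilde{d}_0,\dots,\tilde{d}_{n-1})$, where
\begin{equation}\label{eq:D}
\tilde{d}_u=\frac{\sqrt{\tau^2+1}}{\tau}\big(\tilde\delta_u+\im\breve{h}_u\big),\qquad
\tilde\delta_u=\frac{(\tau^2+1)r_u-2\tau r_{-u}\,\el}{\tau^2-1}.
\end{equation}

\begin{theorem}\label{thm:construction}
Let $n\ge1$ and $\tau>1$. For every $\qm{C}=\cir(\qm{c})\in\mathcal{C}_n$ and every $\qm{b}\in\Q^n$,
$$
\qm{C}\qm{b}=\Pi\Big(\om{U}\big(\om{D}(\om{V}\qm{b})\big)\Big).
$$
Moreover, $\|\om{U}\om{y}\|_2=\|\om{y}\|_2$ and $\|\om{y}\|_2\le\|\om{V}\om{y}\|_2\le\tau\|\om{y}\|_2$ for all $\om{y}\in\Oc^n$.
\end{theorem}

\begin{proof}
Fix a row $s$ and a column $v$. For a frequency $u$, put $x=us\theta$, $y=uv\theta$ and
$$
\tilde\beta_u=\tau\cas x-\el\cas(-x),\qquad \tilde\alpha_u=\cos y+\tau\el\sin y .
$$
Then $[\om{U}]_{su}=\tilde\beta_u/\sqrt{n(\tau^2+1)}$ and $[\om{V}]_{uv}=\tilde\alpha_u/\sqrt n$. By Lemma \ref{lem:clifford}, the contribution of $\breve{b}_v$ to entry $s$ of the right-hand side is $\breve{m}_{sv}\breve{b}_v$, where
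\begin{equation}\label{eq:m}
\breve{m}_{sv}=\frac1{n\tau}\sum_u\Big(\re(\tilde\beta_u\tilde\delta_u\tilde\alpha_u)+\re(\tilde\beta_u\bar{\tilde\alpha}_u)\im\breve{h}_u\Big).
\end{equation}
The addition formula $\cas(x+y)=\cas x\cos y+\cas(-x)\sin y$ gives
\begin{align*}
\re(\tilde\beta_u\bar{\tilde\alpha}_u)&=\tau\cas(x-y),\\
\tilde\beta_u\tilde\alpha_u&=\tau\cas(x+y)+\el\Big(\frac{\tau^2-1}{2}\cas(y-x)-\frac{\tau^2+1}{2}\cas(-x-y)\Big).
\end{align*}
Since $\C_\el$ is commutative, it follows that
$$
\re(\tilde\beta_u\tilde\delta_u\tilde\alpha_u)
=\tau r_{-u}\cas(y-x)+\frac{\tau(\tau^2+1)}{\tau^2-1}\Big(r_u\cas(x+y)-r_{-u}\cas(-x-y)\Big).
$$
The substitution $u\mapsto-u$ changes the signs of $x$ and $y$. Hence the last bracket sums to zero over $u$, and the first term sums to $\tau\sum_ur_u\cas(x-y)$. Now \eqref{eq:m} and Lemma \ref{lem:hartley} give
$$
\breve{m}_{sv}=\frac1n\sum_u\breve{h}_u\cas\big(u(s-v)\theta\big)=\breve{c}_{s-v},
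$$
which proves the identity.

On $\Oc^n=\R^n\otimes\R^8$, the matrix $\om{U}$ acts as $\mathbf{F}_c\otimes\mathbf{R}_1+\mathbf{F}_s\otimes\mathbf{R}_2$, and $\om{V}$ acts as $\mathbf{F}_c\otimes\mathbf{I}_8+\tau\mathbf{F}_s\otimes\mathbf{R}_3$. Each $\mathbf{R}_i$ is left multiplication by a unit octonion, so it is orthogonal. By Lemma \ref{lem:hartley}, the two Gram matrices are $\mathbf{I}_{8n}$ and $(\mathbf{F}_c^2+\tau^2\mathbf{F}_s^2)\otimes\mathbf{I}_8$. The eigenvalues of the latter lie in $[1,\tau^2]$.
\end{proof}

\begin{remark}
If $\qm{C}$ is pure, then all $r_u$ vanish. The proof then also works for $\tau=1$, with $\tilde\delta_u=0$. In this case $\om{V}$ is the unitary inverse Fourier matrix with axis $\el$, and
$$
\om{U}=\frac{1-\el}{\sqrt2}\,\om{V},\qquad \om{D}=\sqrt2\,\Diag(\breve{h}_0,\dots,\breve{h}_{n-1}).
$$
For general $\qm{C}$, the entries $\tilde\delta_u$ grow like $1/(\tau-1)$ as $\tau\to1$. For a fixed value such as $\tau=2$, all the constants in \eqref{eq:D} and in the norm bounds are independent of $n$.
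\end{remark}

The procedure is summarized in Algorithm \ref{alg}. Products with $\mathbf{F}_c$ and $\mathbf{F}_s$ are obtained from the FFT of each real component, so the cost is $O(n\log n)$ operations.

\begin{algorithm}[ht]
\caption{Quaternion convolution with $n$ pointwise octonion products}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\qm{c},\qm{b}\in\Q^n$ and $\tau>1$.
\ENSURE $\cir(\qm{c})\qm{b}$.
\STATE Compute $\breve{h}_u$ from \eqref{eq:hartley} and $\tilde{d}_u$ from \eqref{eq:D}.
\STATE Compute $\om{y}=\om{V}\qm{b}$.
\STATE Set $\tilde{w}_u=\tilde{d}_u\tilde{y}_u$ for $u=0,\dots,n-1$.
\STATE Return $\Pi(\om{U}\om{w})$.
\end{algorithmic}
\end{algorithm}

\section{The Lower Bound}

In this section we prove that the number of products in Step 3 of Algorithm \ref{alg} cannot be reduced. The transforms in Definition \ref{def:pd} may mix all frequencies, so it is not enough to examine one 2-by-2 block at a time.

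\subsection{Nonsingular Spaces of Matrices}

\begin{defn}
A linear subspace of $\R^{d\times d}$ is a \emph{nonsingular space of order $d$} if all its nonzero matrices are invertible.
\end{defn}

The left multiplications of a real division algebra form such a space. We use the following classical result.

\begin{lemma}[Hopf--Stiefel \cite{Hopf,Stiefel}]\label{lem:HS}
Let $r,s,p\ge1$. Suppose that a bilinear map $\mu:\R^r\times\R^s\to\R^p$ satisfies $\mu(x,y)\ne0$ whenever $x\ne0$ and $y\ne0$. Then $\binom pi$ is even for every integer $i$ with $p-s<i<r$.
\end{lemma}

If $p\equiv3\pmod4$, then $\binom p0$, $\binom p1$, $\binom p2$ and $\binom p3$ are odd. Taking $i=r-1$, we see that such a map must satisfy
\begin{equation}\label{eq:HS}
s\le p+1-r\qquad\text{when }p\equiv3\ (\mathrm{mod}\ 4)\text{ and }1\le r\le4 .
\end{equation}

In the rest of this section, the block orders $d_j$ are positive multiples of $8$. For a set $S$ of block indices, put
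$$
E_S=\bigoplus_{j\in S}\R^{d_j},\qquad w(S)=\frac12\sum_{j\in S}d_j .
$$
Thus $w(S)$ is a multiple of $4$. For $S\subseteq J$, we regard $E_S$ as a coordinate subspace of $E_J$.

A block diagonal matrix is singular as soon as one block vanishes, so Lemma \ref{lem:HS} does not apply to it directly. The next lemma recovers \eqref{eq:HS} under a condition on every set of blocks.

\begin{lemma}\label{lem:key}
Let $X$ be a vector space of dimension $r$, where $1\le r\le4$, and let $J$ be a nonempty finite set. For $j\in J$, let $\mathbf{B}_j$ be a nonzero linear map from $X$ to a nonsingular space of order $d_j$. Assume that $\bigcap_{j\in J}\ker\mathbf{B}_j=\{0\}$, and write $\mathbf{B}(x)=\Diag(\mathbf{B}_j(x):j\in J)$. Let $G,W\subseteq E_J$ be subspaces such that
\begin{enumerate}
\item[(a)] $\mathbf{B}(x)G\subseteq W$ for all $x\in X$;
\item[(b)] $\dim(W\cap E_S)<w(S)$ for every nonempty $S\subseteq J$.
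\end{enumerate}
Then $\dim G\le w(J)-r$.
\end{lemma}

\begin{proof}
We use induction on $r$. Since $w(J)\ge4$, we may assume that $G\ne\{0\}$.

Suppose first that every $\mathbf{B}_j$ is injective. This is always so when $r=1$. Then $\mathbf{B}(x)$ is invertible for $x\ne0$, so the bilinear map $(x,\mathbf{g})\mapsto\mathbf{B}(x)\mathbf{g}$ from $X\times G$ to $W$ has no zero divisors. By (b), the space $W$ embeds in $\R^p$ with $p=w(J)-1\equiv3\pmod4$. Now \eqref{eq:HS} gives $\dim G\le w(J)-r$.

Otherwise, choose $j_0$ such that $X_2=\ker\mathbf{B}_{j_0}$ is nonzero, and write $X=X_1\oplus X_2$. Since $\mathbf{B}_{j_0}\ne0$, both summands have dimension between $1$ and $r-1$. Let
$$
S_1=\{j\in J:\mathbf{B}_j\text{ vanishes on }X_2\},\qquad S_2=J\setminus S_1 .
$$
The set $S_1$ contains $j_0$. The set $S_2$ is nonempty because the maps $\mathbf{B}_j$ have no common kernel. Let $G_1=G\cap E_{S_1}$, let $G_2$ be the coordinate projection of $G$ onto $E_{S_2}$, and let $W_i=W\cap E_{S_i}$. We check the hypotheses for $(X_i,S_i,G_i,W_i)$. Condition (b) is inherited in both cases.

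For $j\in S_1$, the map $\mathbf{B}_j$ is nonzero and vanishes on $X_2$, so it is nonzero on $X_1$. These restrictions have no common kernel, since $\mathbf{B}_{j_0}$ is injective on $X_1$. Condition (a) holds because $\mathbf{B}(x)$ preserves $E_{S_1}$.

For $j\in S_2$, the map $\mathbf{B}_j$ is nonzero on $X_2$ by definition. These restrictions have no common kernel, since all the other maps vanish on $X_2$. For $x\in X_2$ and $\mathbf{g}\in G$, the vector $\mathbf{B}(x)\mathbf{g}$ lies in $W_2$ and depends only on the projection of $\mathbf{g}$ onto $E_{S_2}$. This is condition (a).

By induction,
$$
\dim G=\dim G_1+\dim G_2\le w(S_1)-\dim X_1+w(S_2)-\dim X_2=w(J)-r .
$$
This completes the proof.
\end{proof}

\subsection{Main Results}

Arbitrary transforms need not satisfy condition (b). We enforce it by deleting sets of blocks whose coordinates are at most half used.

\begin{lemma}\label{lem:delete}
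Let $\mathcal{A}$ be a vector space. For $j=1,\dots,N$, let $\mathbf{B}_j$ be a linear map from $\mathcal{A}$ to a nonsingular space of order $d_j$, where $8\mid d_j$, and let $\mathbf{\Phi}_j,\mathbf{\Psi}_j\in\R^{d_j\times p}$. Put
$$
\mathbf{T}(x)=\sum_{j=1}^N\mathbf{\Psi}_j^T\mathbf{B}_j(x)\mathbf{\Phi}_j .
$$
Then there is a subspace $K\subseteq\mathcal{A}$ with the following properties.
\begin{enumerate}
\item[(i)] $\rank\mathbf{T}(x)\le\frac12\sum_{j=1}^Nd_j$ for every $x\in K$.
\item[(ii)] Let $X\subseteq\mathcal{A}$ be a subspace of dimension $r$, where $1\le r\le4$. Suppose that the matrices $\mathbf{T}(x)$, $x\in X$, have a common kernel of codimension at most $r$, or that their transposes do. Then $X\cap K\ne\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf{\Phi}_S,\mathbf{\Psi}_S:\R^p\to E_S$ be the maps obtained by stacking the matrices with $j\in S$. Start with $Y=Z=\R^p$ and $J=\{1,\dots,N\}$. Repeat the following steps as long as one of them applies.
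\begin{itemize}
\item If a nonempty $S\subseteq J$ has $\dim\mathbf{\Phi}_SY\le w(S)$, replace $Y$ by $Y\cap\ker\mathbf{\Phi}_S$ and $J$ by $J\setminus S$.
\item If a nonempty $S\subseteq J$ has $\dim\mathbf{\Psi}_SZ\le w(S)$, replace $Z$ by $Z\cap\ker\mathbf{\Psi}_S$ and $J$ by $J\setminus S$.
\end{itemize}
The process stops because $J$ shrinks. Each step raises $\codim Y+\codim Z$ by at most $w(S)$, and the deleted terms vanish on $Y\times Z$ from then on. At the end we have
\begin{gather}
\codim Y+\codim Z\le\frac12\sum_{j=1}^Nd_j,\label{eq:codim}\\
\mathbf{z}^T\mathbf{T}(x)\mathbf{y}=\sum_{j\in J}(\mathbf{\Psi}_j\mathbf{z})^T\mathbf{B}_j(x)\mathbf{\Phi}_j\mathbf{y}
\qquad(x\in\mathcal{A},\ \mathbf{y}\in Y,\ \mathbf{z}\in Z),\label{eq:core}\\
\dim\mathbf{\Phi}_SY>w(S),\qquad\dim\mathbf{\Psi}_SZ>w(S)\qquad(\emptyset\ne S\subseteq J).\label{eq:hall}
\end{gather}
Define $K=\bigcap_{j\in J}\ker\mathbf{B}_j$, with $K=\mathcal{A}$ if $J$ is empty. For $x\in K$, equation \eqref{eq:core} gives $\mathbf{T}(x)Y\subseteq Z^\perp$. Hence $\rank\mathbf{T}(x)\le\codim Y+\codim Z$, and (i) follows from \eqref{eq:codim}.

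Equations \eqref{eq:core} and \eqref{eq:hall} are symmetric under transposition, so it suffices to prove the first case of (ii). Suppose that $X\cap K=\{0\}$. Let $I$ be the set of $j\in J$ for which $\mathbf{B}_j$ is nonzero on $X$. Then $I$ is nonempty, and the maps $\mathbf{B}_j$, $j\in I$, have no common kernel in $X$. The space
$$
Y_0=\{\mathbf{y}\in Y:\mathbf{T}(x)\mathbf{y}=0\text{ for all }x\in X\}
$$
has codimension at most $r$ in $Y$. Put $G=\mathbf{\Phi}_IY_0$, and let $W$ be the orthogonal complement of $\mathbf{\Psi}_IZ$ in $E_I$.

Condition (a) of Lemma \ref{lem:key} holds on $E_I$ by \eqref{eq:core}. For a nonempty $S\subseteq I$, the space $W\cap E_S$ is the orthogonal complement of $\mathbf{\Psi}_SZ$ in $E_S$. By \eqref{eq:hall}, its dimension is $2w(S)-\dim\mathbf{\Psi}_SZ<w(S)$, which is condition (b). Lemma \ref{lem:key} now gives $\dim G\le w(I)-r$. But \eqref{eq:hall} also gives
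$$
\dim G\ge\dim\mathbf{\Phi}_IY-r>w(I)-r .
$$
This contradiction proves (ii).
\end{proof}

\begin{theorem}[Doubling of dimension]\label{thm:double}
Let $\mathcal{A}$ be a finite direct product of copies of the real algebras $\R$, $\C$, $\Q$, $\R^{2\times2}$ and $\C^{2\times2}$. Let $p=\dim\mathcal{A}$, and let $\mathbf{T}(x)\in\R^{p\times p}$ be the matrix of left multiplication by $x$ in a fixed basis. Fix nonsingular spaces $\mathcal{B}_1,\dots,\mathcal{B}_N$ whose orders $d_j$ are divisible by $8$, and fix $\mathbf{\Phi}_j,\mathbf{\Psi}_j\in\R^{d_j\times p}$. If for every $x\in\mathcal{A}$ there are $\mathbf{B}_j\in\mathcal{B}_j$ with
$$
\mathbf{T}(x)=\sum_{j=1}^N\mathbf{\Psi}_j^T\mathbf{B}_j\mathbf{\Phi}_j ,
$$
then $\sum_{j=1}^Nd_j\ge2p$.
\end{theorem}

\begin{proof}
Choose the matrices $\mathbf{B}_j$ for each element of a basis of $\mathcal{A}$ and extend linearly. Lemma \ref{lem:delete} then provides a subspace $K$. We show that $K$ contains an invertible element of each factor, where a factor is regarded as an ideal of $\mathcal{A}$.

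Let $X$ be a factor $\R$, $\C$ or $\Q$. It annihilates all the other factors, so Lemma \ref{lem:delete}(ii) applies with $r=\dim X$. Any nonzero element of $X\cap K$ is invertible in $X$.

Now consider a factor $\mathbb{F}^{2\times2}$, where $\mathbb{F}=\R$ or $\C$, and put $r=\dim_\R\mathbb{F}^2\le4$. For nonzero $\mathbf{u},\mathbf{v}\in\mathbb{F}^2$, the spaces
$$
X_{\mathbf{v}}=\{\mathbf{a}\mathbf{v}^T:\mathbf{a}\in\mathbb{F}^2\},\qquad
X^{\mathbf{u}}=\{\mathbf{u}\mathbf{a}^T:\mathbf{a}\in\mathbb{F}^2\}
$$
have real dimension $r$. The elements of $X_{\mathbf{v}}$ annihilate the other factors and all matrices $\mathbf{M}$ in this factor with $\mathbf{v}^T\mathbf{M}=0$. This is a common kernel of codimension $r$. The elements of $X^{\mathbf{u}}$ map $\mathcal{A}$ into $X^{\mathbf{u}}$, so the transposed matrices have a common kernel of codimension at most $r$. By Lemma \ref{lem:delete}(ii), each of these spaces contains a nonzero element of $K$.

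In particular, $K$ contains nonzero matrices $\mathbf{u}_1\mathbf{e}_1^T$ and $\mathbf{u}_2\mathbf{e}_2^T$, where $\mathbf{e}_1,\mathbf{e}_2$ is the standard basis. If $\mathbf{u}_1,\mathbf{u}_2$ are independent over $\mathbb{F}$, the sum of these two matrices is invertible. Otherwise, choose $\mathbf{u}$ outside their common $\mathbb{F}$-span. Then $K$ contains a nonzero matrix $\mathbf{u}\mathbf{v}^T$. For some $i\in\{1,2\}$ the vectors $\mathbf{e}_i,\mathbf{v}$ are independent over $\mathbb{F}$, and then $\mathbf{u}_i\mathbf{e}_i^T+\mathbf{u}\mathbf{v}^T\in K$ is invertible.

Adding the elements found in the different factors, we obtain $x\in K$ that is invertible in $\mathcal{A}$. By Lemma \ref{lem:delete}(i), $p=\rank\mathbf{T}(x)\le\frac12\sum_jd_j$.
\end{proof}

\begin{theorem}[Minimum length]\label{thm:length}
For every $n\ge1$, the minimum length of a pointwise diagonalization of $\mathcal{C}_n$ is $n$. It is attained over the octonions.
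\end{theorem}

\begin{proof}
Theorem \ref{thm:construction} gives length $n$. Conversely, take a pointwise diagonalization of length $N$. Identify $\qm{b}\in\Q^n$ with $\cir(\qm{b})$. Since $\cir(\qm{C}\qm{b})=\qm{C}\cir(\qm{b})$, the map $\qm{b}\mapsto\qm{C}\qm{b}$ is left multiplication in $\mathcal{C}_n$. By \eqref{eq:structure}, this algebra is covered by Theorem \ref{thm:double}, with $p=4n$.

The left multiplications of $\mathbb{D}_j$ form a nonsingular space of order $e_j\in\{1,2,4,8\}$. Repeating each matrix $8/e_j$ times along the diagonal gives a nonsingular space of order $8$. Pad the matrix of $\phi_j$ and the transposed matrix of $\psi_j$ with zero rows to obtain $\mathbf{\Phi}_j$ and $\mathbf{\Psi}_j$. Theorem \ref{thm:double} gives $8N\ge8n$.
\end{proof}

\begin{remark}
Theorem \ref{thm:construction} shows that the constant $2$ in Theorem \ref{thm:double} is attained by every $\mathcal{C}_n$. Divisibility by $8$ cannot be replaced by divisibility by $4$, since Winograd's algorithm has total order $4\lfloor(3n-1)/2\rfloor<8n$.
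\end{remark}

\begin{remark}
Theorems \ref{thm:construction} and \ref{thm:length} also hold for periodic convolution on an $n_1\times\dots\times n_q$ grid, with $n=n_1\cdots n_q$. In Section 2, replace $uv\theta$ by $2\pi\sum_iu_iv_i/n_i$. For the lower bound, the real group algebra of a finite abelian group is a product of copies of $\R$ and $\C$. Its tensor product with $\Q$ is therefore a product of copies of $\Q$ and $\C^{2\times2}$.
\end{remark}

\section{Applications}

\subsection{Application in Solving Quaternion Circulant Systems}

We first show that no choice of linear transforms can repair the method of taking reciprocals.

\begin{theorem}\label{thm:reciprocal}
Let $n\ge3$ and $N\ge1$. There are no nonzero linear maps $\lambda_j:\mathcal{C}_n\to\Oc$ and linear maps $\phi_j:\Q^n\to\Oc$, $\psi_j:\Oc\to\Q^n$ such that
\begin{equation}\label{eq:recip}
\qm{C}^{-1}\qm{b}=\sum_{j=1}^N\psi_j\big(\lambda_j(\qm{C})^{-1}\phi_j(\qm{b})\big)
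\end{equation}
for all $\qm{b}\in\Q^n$ and all invertible $\qm{C}\in\mathcal{C}_n$ at which no $\lambda_j$ vanishes.
\end{theorem}

\begin{proof}
Suppose that such maps exist. Since $n\ge3$, equation \eqref{eq:structure} gives $\mathcal{C}_n\cong\C^{2\times2}\times\mathcal{A}'$. Consider the real polynomial map
$$
f(\mathbf{u},\mathbf{v},a)=(\mathbf{u}\mathbf{v}^T,a),\qquad \mathbf{u},\mathbf{v}\in\C^2,\quad a\in\mathcal{A}' .
$$
Its values are singular and span $\mathcal{C}_n$. Hence each $|\lambda_j\circ f|^2$ is a nonzero real polynomial, and so is their product. Thus there is a singular $\qm{C}_0$ at which no $\lambda_j$ vanishes.

Choose $\qm{b}\ne0$ with $\qm{C}_0\qm{b}=0$, and put $\qm{C}=\qm{C}_0+\varepsilon\mathbf{I}_n$. For all small $\varepsilon>0$, this matrix is invertible and \eqref{eq:recip} applies. As $\varepsilon\to0$, the right-hand side stays bounded, while the left-hand side equals $\qm{b}/\varepsilon$. This is a contradiction.
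\end{proof}

\begin{remark}
It follows that quaternions cannot replace octonions in Theorem \ref{thm:length} when $n\ge3$. In a pointwise diagonalization of length $n$ over $\Q$, both transforms would be bijections of $\Q^n$, as the case $\qm{C}=\mathbf{I}_n$ shows. The diagonal would then be linear in $\qm{C}$, and inverting the three factors would give \eqref{eq:recip}.
\end{remark}

The remedy is to invert before passing to octonions. The inverse of an invertible circulant matrix is circulant, and its Hartley coefficients $\breve{g}_u$ come from the block inversions of \cite[Section 4.1]{PanNg}. In our notation,
\begin{equation}\label{eq:inv}
\frac12\begin{pmatrix}\breve{g}_u+\breve{g}_{-u}&\breve{g}_{-u}-\breve{g}_u\\ \breve{g}_u-\breve{g}_{-u}&\breve{g}_u+\breve{g}_{-u}\end{pmatrix}
=\left[\frac12\begin{pmatrix}\breve{h}_u+\breve{h}_{-u}&\breve{h}_{-u}-\breve{h}_u\\ \breve{h}_u-\breve{h}_{-u}&\breve{h}_u+\breve{h}_{-u}\end{pmatrix}\right]^{-1}.
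\end{equation}
To see this, note that the matrix in brackets is $\sum_v\breve{c}_v\mathbf{R}^v$, where $\mathbf{R}$ is the plane rotation through $u\theta$. It therefore depends multiplicatively on $\qm{C}$. Running Algorithm \ref{alg} with $\breve{g}_u$ in place of $\breve{h}_u$ solves $\qm{C}\qm{x}=\qm{b}$ in $O(n\log n)$ operations.

\begin{example}
We take the data of \cite[Example 1]{PanNg}:
$$
\qm{c}=\begin{pmatrix}-2+\ii+\jj+4\kk\\-1+2\ii+2\jj+3\kk\\1+3\ii+2\jj+2\kk\\2+4\ii+\jj+\kk\end{pmatrix},\quad
\qm{x}=\begin{pmatrix}2+2\ii+\jj+2\kk\\2+\ii+\jj+\kk\\2+2\ii+\jj+\kk\\2+2\ii+2\jj+\kk\end{pmatrix},\quad
\qm{b}=\begin{pmatrix}-38+12\ii+19\jj+19\kk\\-40+18\ii+17\jj+21\kk\\-37+18\ii+18\jj+25\kk\\-35+12\ii+14\jj+23\kk\end{pmatrix}.
$$
The Hartley coefficients of $\qm{c}$ are
$$
\breve{h}_0=10\ii+6\jj+10\kk,\quad \breve{h}_1=-6-4\ii+4\kk,\quad \breve{h}_2=-2-2\ii+2\kk,\quad \breve{h}_3=-2\jj .
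$$
With $\tau=2$, the four pointwise products for $\qm{C}\qm{x}$ are as follows, after scaling to remove square roots.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
u&2\tilde{d}_u/\sqrt5&2[\om{V}\qm{x}]_u&\text{product }\breve{p}_u+\breve{q}_u\el\\ \hline
0&10\ii+6\jj+10\kk&8+7\ii+5\jj+5\kk&-150+60\ii+68\jj+88\kk\\
1&-10-4\ii+4\kk&\kk+(2\ii+2\jj)\el&(-4+4\jj-10\kk)+(8-12\ii-28\jj+8\kk)\el\\
2&-\frac{10}3-2\ii+2\kk+\frac83\el&\ii-\jj+\kk&\frac13(-4\ii+22\jj-4\kk)+\frac83(-\ii+\jj-\kk)\el\\
3&-2\jj+8\el&\kk-(2\ii+2\jj)\el&(-18\ii-16\jj)+(-4-4\kk)\el
\end{array}
$$
Entry $s$ of the output is
$$
\frac18\sum_{u=0}^3\Big(2\cas(us\pi/2)\,\breve{p}_u+\cas(-us\pi/2)\,\bar{\breve{q}}_u\Big).
$$
For $s=0$ this is $\frac18(-304+96\ii+152\jj+152\kk)=\breve{b}_0$, and the other three entries are $\breve{b}_1,\breve{b}_2,\breve{b}_3$. For the inverse, \eqref{eq:inv} gives
$$
\breve{g}_0=-\frac{5\ii+3\jj+5\kk}{118},\quad \breve{g}_1=-\frac{\jj}{16},\quad
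\breve{g}_2=\frac{-1+\ii-\kk}{6},\quad \breve{g}_3=\frac{-3+2\ii-2\kk}{16}.
$$
With these coefficients, Algorithm \ref{alg} maps $\qm{b}$ to the exact solution $\qm{x}$.
\end{example}

\subsection{Application in Quaternion Tensor Products}

Let $\breve{\mathcal{T}}\in\Q^{n_1\times n_2\times m}$ and $\breve{\mathcal{S}}\in\Q^{n_2\times n_3\times m}$. Their $t$-product \cite{KM,PanNg} has the tubes
\begin{equation}\label{eq:tprod}
(\breve{\mathcal{T}}\star\breve{\mathcal{S}})(s,p,:)=\sum_{q=1}^{n_2}\cir\big(\breve{\mathcal{T}}(s,q,:)\big)\,\breve{\mathcal{S}}(q,p,:).
\end{equation}
A \emph{facewise octonion scheme with $N$ slices} has three stages. It applies a fixed linear map $\Q^m\to\Oc^N$ to every tube of $\breve{\mathcal{T}}$, and another such map to every tube of $\breve{\mathcal{S}}$. It then multiplies corresponding frontal slices as octonion matrices. Finally, it applies a fixed linear map $\Oc^N\to\Q^m$ to every tube of the result.

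\begin{corollary}
For all $n_1,n_2,n_3,m\ge1$, the least number of slices in a facewise octonion scheme that computes the quaternion $t$-product is $m$.
\end{corollary}

\begin{proof}
Use the map $\qm{c}\mapsto(\tilde{d}_u)$ from \eqref{eq:D} on the tubes of $\breve{\mathcal{T}}$, the map $\om{V}$ on those of $\breve{\mathcal{S}}$, and $\om{w}\mapsto\Pi(\om{U}\om{w})$ on the result. The last map commutes with the sum over $q$, so Theorem \ref{thm:construction} gives \eqref{eq:tprod}. Conversely, apply a scheme with $N$ slices to tensors supported on the $(1,1)$ tube. This gives a pointwise diagonalization of $\mathcal{C}_m$ of length $N$, so $N\ge m$ by Theorem \ref{thm:length}.
\end{proof}

\section{Conclusion}

For multiplication by a quaternion circulant matrix, the block form of Pan and Ng can be replaced by an octonion diagonal of length $n$. No fixed real-linear transforms and no choice of finite-dimensional real division algebras give a shorter diagonal. For $n\ge3$, reciprocals of a linearly dependent octonion diagonal cannot replace the block inversions. We have not determined whether length $n$ is possible with two exactly unitary transforms when the circulant matrices are not assumed to be pure.

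\end{document}
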